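# Optimum implicational bases from quasi-closed hypergraphs with few edges and bounded pitch

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicational base is optimum if no equivalent base has a smaller total size. Meunier, Nourine and Vilmin proved that an optimum base of a convex geometry can be found in polynomial time when its quasi-closed hypergraphs have pairwise disjoint edges. We extend this theorem to overlapping edges and to arbitrary closure systems, using *local hypergraphs* that generalize theirs. If these have at most $m$ edges and their hitting set polytopes have pitch at most $p$, then a base of size $N$ can be optimized in time $(Nm)^{O(p)}$. Disjoint edges give $p=1$ and $m\le N$, although $m$ may be exponential in general. We then prove that optimization takes time polynomial in $N$ alone when the local hypergraphs are balanced or have degree at most two, and that degree three is NP-hard even in convex geometries. Finally, we answer a question of the same authors by showing that recognizing disjoint edges is coNP-complete.

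**Keywords:** closure systems, implicational bases, optimum bases, convex geometries, hitting set polytopes.

## 1 Introduction

A finite closure system can be described by rules $A\to B$, which require every closed set containing $A$ to contain $B$. Such implications are the functional dependencies of databases and the pure Horn formulas of logic. Many implicational bases describe the same system, and their sizes can be very different. *Optimization* is the problem of computing, from one of them, an equivalent base in which the premises and conclusions have the least total size.

Maier [Mai80] proved that optimization is NP-hard, and Ausiello et al. [ADS86] obtained hardness for several related size measures. Polynomial algorithms are known for modular closure systems and simple binary matroids [Wil94, Wil00], for quasi-acyclic Horn functions [HK95], and for component quadratic Horn functions [BCKK09]. For arbitrary systems on $n$ elements, Boros et al. [BCM26] recently approximated the least total size of the conclusions within a factor $(1/4+\delta)n$, for every fixed $\delta>0$.

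Among convex geometries, tractable classes were found by Kashiwabara and Nakamura [KN13] and by Adaricheva [Ada17], while Bichoupan [Bic22] showed that the whole class is NP-hard to optimize. Meunier, Nourine and Vilmin [MNV26] gave a common explanation of these tractable classes. They attach a *quasi-closed hypergraph* $\mathcal Q(C)$ to every essential set $C$ and prove that the conclusions of optimum bases are the minimum hitting sets of these hypergraphs. They deduce that optimization is polynomial when every $\mathcal Q(C)$ has pairwise disjoint edges. They ask which other hypergraphs lead to tractability, and whether disjointness can be recognized in polynomial time.

We address both questions. In Section 3 we attach *local hypergraphs* to an arbitrary closure system. In a convex geometry, these are the quasi-closed hypergraphs together with some hypergraphs whose edges are singletons. We measure a hypergraph by its *pitch*, a notion that Bienstock and Zuckerberg [BZ04] introduced for inequalities. Pitch one means that the hypergraph is *ideal*, that is, the usual linear relaxation of its hitting set problem is integral. Every hypergraph on $n$ vertices has pitch at most $n$. Writing $N$ for the size of the input, our main result is the following.

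**Theorem 1.** *If every local hypergraph of a closure system has pitch at most $p$ and at most $m$ edges, then any of its implicational bases can be optimized in time $(Nm)^{O(p)}$. The algorithm is deterministic and needs to know neither $p$ nor $m$.*

Convex geometries with disjoint edges have $p=1$ and $m\le N$, so Theorem 1 contains [MNV26, Theorem 2]. The running time is polynomial in $N$ whenever the pitch and the VC-dimension of the local hypergraphs are bounded (Corollary 1).

For a hypergraph given by its list of edges, bounded pitch is already known to make the hitting set problem tractable [BZ04, FHW21]. The difficulty here is that the list is not available. An implicational base lets us test whether a set is a hitting set, but the edges cannot be listed in time polynomial in $N$ and $m$ unless P = NP (Theorem 3). Moreover, the edges found so far may form a hypergraph of larger pitch than the whole.

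The closest result for hidden edges is due to Ezra et al. [EFMS26, Theorem 3.14]. Using such tests, they find a minimum-weight edge in time polynomial in the number of edges and the size of the explicit input. With the ellipsoid method and Section 3, their theorem gives another proof of the case $p=1$. For $p\ge2$, separating edge inequalities is not enough, even with a bounded number of Sherali–Adams or Lovász–Schrijver rounds [FHW21, Section 5.2]. Our proof treats every $p$ and does not use their theorem.

We next consider *hereditary* classes of hypergraphs, which are closed under deleting edges and taking traces. For these the dependence on $m$ disappears. Let $\mathcal H^+$ be obtained from $\mathcal H$ by giving each edge one new vertex of its own.

**Theorem 2.** *Let $\mathbb H$ be a hereditary class that contains all hypergraphs with pairwise disjoint edges and is closed under $\mathcal H\mapsto\mathcal H^+$. If one of the following problems is solvable in polynomial time, then all three are:*

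1. *finding a minimum hitting set of a member of $\mathbb H$ given by its edges;*
2. *optimizing a base of a closure system whose local hypergraphs are in $\mathbb H$;*
3. *optimizing a base of a convex geometry whose quasi-closed hypergraphs are in $\mathbb H$.*

Having disjoint edges means having degree at most one. Theorem 2 shows that degree two is tractable and degree three is NP-hard. It also shows that balanced hypergraphs are tractable (Corollary 2).

Our last theorem settles the recognition question and gives limits to Theorem 1. A hypergraph has the *König property* if, for some $k$, it has $k$ pairwise disjoint edges and a hitting set of size $k$.

**Theorem 3.** *The following hold for bases that are promised to define convex geometries.*

1. *Deciding whether every $\mathcal Q(C)$ has pairwise disjoint edges is coNP-complete.*
2. *Unless P = NP, the edges of $\mathcal Q(C)$ cannot be listed in time polynomial in $N$ and their number.*
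3. *Unless P = NP, optimization is not polynomial even if every $\mathcal Q(C)$ has the König property and at most $N$ edges.*
4. *Under the Exponential Time Hypothesis, the exponent in Theorem 1 cannot be replaced by a function $g(p)=o(p/\log p)$.*

**Paper organization.** Section 2 contains definitions and known results. Section 3 introduces local hypergraphs, and Section 4 proves Theorem 1. Theorems 2 and 3 are proved in Section 5. Section 6 discusses what remains open.

## 2 Preliminaries

All sets are finite, and $\subset$ denotes proper inclusion. In examples we write $abc$ for $\{a,b,c\}$.

**Closure systems.** A *closure system* $(X,\mathcal C)$ is a family of subsets of $X$, called *closed*, that contains $X$ and is stable under intersection. The least closed set containing $A$ is denoted $\phi(A)$, and we say that $A$ *spans* it.

A non-closed set $Q$ is *quasi-closed* if $\phi(A)\subseteq Q$ whenever $A\subseteq Q$ and $\phi(A)\subset\phi(Q)$. We then call $C=\phi(Q)$ *essential*, and $Q$ a quasi-closed set *of* $C$. The inclusion-wise minimal quasi-closed sets of $C$ are its *pseudo-closed* sets.

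The system is a *convex geometry* if $\varnothing$ is closed and every closed set other than $X$ can be extended by one element to a closed set. In a convex geometry, each closed set $C$ has a unique minimal spanning set $\operatorname{ex}(C)$. It consists of the elements $x\in C$ for which $C\setminus\{x\}$ is closed [EJ85].

**Implicational bases.** A set $Z$ *satisfies* the implication $A\to B$ if $A\not\subseteq Z$ or $B\subseteq Z$. The implication is *valid* if $B\subseteq\phi(A)$. A collection $\Sigma$ of implications with nonempty conclusions is a *base* if the sets satisfying all of them are exactly the closed sets. Its size is $\|\Sigma\|=\sum_{A\to B\in\Sigma}(|A|+|B|)$, and it is *optimum* if no base is smaller. We put $N=|X|+\|\Sigma\|$. In running times we assume $N\ge 2$ and $m\ge1$.

*Forward chaining* from a set repeatedly adds the conclusions of the implications whose premises are present. It computes in polynomial time the least superset that satisfies a given collection of implications. We use the following known facts.

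**Theorem 4.** *Let $(X,\mathcal C)$ be a closure system.*

1. *[MNV26, Proposition 1, where it is also credited to Bichoupan] A collection of valid implications is a base if and only if, for every quasi-closed $Q$, it contains some $A\to B$ with $A\subseteq Q$, $\phi(A)=\phi(Q)$ and $B\not\subseteq Q$.*
2. *[Mai80, GD86, Wil94] An optimum base consists of exactly one implication $A_P\to B_P$ for each pseudo-closed set $P$, where $A_P\subseteq P$ and $\phi(A_P)=\phi(P)$.*
3. *[GD86, AB11] For any base $\Sigma$, there are at most $|\Sigma|$ pseudo-closed sets, and they can be computed from $\Sigma$ in polynomial time.*

**Hypergraphs.** A *hypergraph* $\mathcal H$ on $V$ is a family of nonempty subsets of $V$, called *edges*. A *hitting set* meets every edge. The *degree* of $\mathcal H$ is the largest number of edges containing a common vertex. We call $\mathcal H$ *balanced* if its incidence matrix has no square submatrix of odd order with exactly two ones in each row and column.

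The *trace* of $\mathcal H$ on $W\subseteq V$ consists of the nonempty sets $E\cap W$ with $E\in\mathcal H$. Membership in a class is understood up to isomorphism, and vertices lying in no edge are ignored.

A set $W$ is *shattered* if each of its subsets has the form $E\cap W$. The *VC-dimension* is the largest size of a shattered set. By the Sauer–Shelah lemma [Sau72], a hypergraph with $n$ vertices and VC-dimension at most $d$ has at most $(n+1)^d$ edges.

**Hitting set polytopes and pitch.** We identify subsets of $V$ with their incidence vectors and write $a(Z)=\sum_{v\in Z}a_v$. Let $\mathsf P(\mathcal H)\subseteq[0,1]^V$ be the convex hull of the hitting sets. This polytope is *upward closed*: raising a coordinate to any value at most 1 keeps a point inside it. Hence it is defined by the bounds $0\le x\le1$ together with *covering inequalities*, that is, inequalities $a\cdot x\ge b$ with $a\ge0$.

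A covering inequality has *pitch at most $p$* if $a(Z)\ge b$ for every subset $Z$ of the support of $a$ with $|Z|\ge p$. For instance, this holds if $a$ is integral and $b\le p$. The *pitch of $\mathcal H$* is the least $p\ge1$ such that $\mathsf P(\mathcal H)$ is defined by the bounds and by covering inequalities of pitch at most $p$. Since $V$ is a hitting set, the pitch is at most $|V|$ when $V\neq\varnothing$.

If $a\cdot x\ge b$ is a valid covering inequality with $b>0$, then the support of $a$ contains an edge. Otherwise its complement would be a hitting set violating the inequality. It follows that $\mathcal H$ has pitch one exactly when

$$\mathsf P(\mathcal H)=\{x\in[0,1]^V : x(E)\ge1\text{ for all }E\in\mathcal H\},$$

that is, when $\mathcal H$ is *ideal*. Balanced hypergraphs are ideal [Cor01], and these include the hypergraphs with disjoint edges.

## 3 Local hypergraphs and optimum bases of closure systems

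In this section we reduce optimization to hitting set problems for which candidate solutions can be tested. Section 3 of [MNV26] describes how conclusions must be distributed among the pseudo-closed sets of an essential set. We record this distribution in the vertices of a hypergraph. Its edges play the role of the essential sets of implicates of Boros et al. [BCKK10].

For a pseudo-closed set $P$, the *premise hypergraph* $\mathcal L(P)$ has vertex set $P$. Its edges are the minimal sets of the form $P\setminus D$, where $D$ is closed and $D\subset\phi(P)$. Thus a subset of $P$ hits $\mathcal L(P)$ exactly when it spans $\phi(P)$.

For an essential set $C$, the *conclusion hypergraph* $\mathcal Q^*(C)$ has as vertices the pairs $(P,x)$, where $P$ is a pseudo-closed set of $C$ and $x\in C$. Its edges are the minimal sets of the form

$$E_Q=\{(P,x) : P\subseteq Q,\ x\in C\setminus Q\},$$

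where $Q$ is a quasi-closed set of $C$. For a set $T$ of vertices, put $T_P=\{x:(P,x)\in T\}$. The premise and conclusion hypergraphs are the *local hypergraphs* of the closure system.

**Example 1.** Consider the base $\{a\to b,\ b\to a,\ f\to cde,\ ce\to df,\ de\to cf,\ abe\to cdf,\ abd\to cef\}$ from [MNV26]. The quasi-closed sets of $X=abcdef$ are $abd$, $abcd$ and $abe$. The edges of $\mathcal Q^*(X)$ are $\{abd\}\times\{e,f\}$ and $\{abe\}\times\{c,d,f\}$. Two vertices are needed to hit them, even though $f$ can serve in both conclusions.

**Proposition 1.** *The optimum bases of a closure system are exactly the collections obtained as follows. Choose a minimum hitting set $A_P$ of each $\mathcal L(P)$ and a minimum hitting set $T^C$ of each $\mathcal Q^*(C)$. Then take the implication $A_P\to T^{\phi(P)}_P$ for each pseudo-closed set $P$.*

*Proof.* Let $P$ be a pseudo-closed set of $C$, let $A\subseteq P$ span $C$, and let $Q$ be a quasi-closed set of $C$. We first show that

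$$A\subseteq Q\iff P\subseteq Q.\tag{1}$$

Suppose $A\subseteq Q$. Then $P\cap Q$ is a proper spanning subset of $C$, and it inherits the defining property of quasi-closed sets from $P$ and $Q$. The minimality of $P$ gives $P\cap Q=P$. The converse is clear.

By Theorem 4(2), every optimum base has the form $\{A_P\to B_P\}_P$, where $A_P$ hits $\mathcal L(P)$ and $B_P\subseteq\phi(P)$. Take any collection of this form. Its premises are distinct by (1). Put $T^C=\{(P,x):\phi(P)=C,\ x\in B_P\}$.

By (1) and Theorem 4(1), the collection is a base exactly when every $T^C$ hits $\mathcal Q^*(C)$. Its size is $\sum_P|A_P|+\sum_C|T^C|$. The terms can be chosen independently, so the sum is minimum exactly when each term is. ∎

Suppose now that the system is a convex geometry. Every spanning set of $C$ contains $\operatorname{ex}(C)$, so (1) shows that an essential set $C$ has a single pseudo-closed set $P$. The edges of $\mathcal L(P)$ are the singletons of $\operatorname{ex}(C)$. After identifying $(P,x)$ with $x$, the edges of $\mathcal Q^*(C)$ are the complements in $C$ of the maximal quasi-closed sets of $C$. This is the *quasi-closed hypergraph* $\mathcal Q(C)$, and Proposition 1 becomes the characterization of optimum bases in [MNV26, Theorem 1].

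We return to arbitrary closure systems. By Theorem 4(3), there are at most $2N$ local hypergraphs. Their vertex sets have size at most $N^2$ and can be computed in polynomial time.

**Lemma 1.** *Given a base $\Sigma$ and a set $T$ of vertices of a local hypergraph, one can decide in time polynomial in $N$ whether $T$ is a hitting set. If it is not, one can also find an edge disjoint from $T$ in polynomial time.*

*Proof.* For $\mathcal L(P)$, it suffices to test whether $\phi(T)=\phi(P)$.

For $\mathcal Q^*(C)$, let $\Sigma_C=\{A\to B\in\Sigma:\phi(A)\subset C\}$. As in [Wil94], a proper spanning subset $Q$ of $C$ is quasi-closed exactly when it satisfies $\Sigma_C$. Necessity follows from the definition. For sufficiency, let $A\subseteq Q$ with $\phi(A)\subset C$. Forward chaining from $A$ uses only implications of $\Sigma_C$, so it stays in $Q$.

Next, $T$ misses $E_Q$ exactly when $Q$ satisfies $P\to T_P$ for every pseudo-closed set $P$ of $C$. Add these implications to $\Sigma_C$, and run forward chaining from each pseudo-closed set of $C$. All runs stay in $C$. If $T$ misses some $E_Q$, then a run starting inside $Q$ stays in $Q$. Conversely, if a run stops at a set $Q\subset C$, then $Q$ is quasi-closed and $T$ misses $E_Q$. So $T$ is a hitting set exactly when all runs reach $C$.

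Finally, suppose that $T$ is not a hitting set of a local hypergraph on $V$. With $|V|$ tests, extend it to a maximal non-hitting set $T'$. Some edge $E$ is disjoint from $T'$. Since $V\setminus E$ is non-hitting and contains $T'$, we have $E=V\setminus T'$. ∎

## 4 Local hypergraphs with bounded pitch

Once edges overlap, removing redundant elements from conclusions no longer gives an optimum base.

**Example 2.** The convex geometry with base $\{ae\to cd,\ bcd\to e,\ ab\to cde\}$, taken from [MNV26, Appendix A], has $\mathcal Q(X)=\{ce,de\}$. Removing $e$ from the last conclusion leaves $ab\to cd$, which cannot be reduced further. However, $ab\to e$ suffices.

Throughout this section, $\mathcal H$ is a local hypergraph on a set $V$ of $n\ge2$ vertices. We keep a subfamily $\mathcal F\subseteq\mathcal H$ of known edges and solve a linear relaxation built from $\mathcal F$. The main step is to show that a fractional solution always leads to a new edge.

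### 4.1 A relaxation built from the known edges

We use the construction of Fiorini, Huynh and Weltge [FHW21]. For a nonempty hypergraph $\mathcal F$ on $V$, let $R_0(\mathcal F)=[0,1]^V$ and

$$R_{p+1}(\mathcal F)=\bigcap_{E\in\mathcal F}\operatorname{conv}\Big(\bigcup_{v\in E}\{x\in R_p(\mathcal F):x_v=1\}\Big).$$

The next lemma is essentially their Theorem 4. We include the argument in the form we need.

**Lemma 2.** *For $p\ge1$, the polytope $R=R_p(\mathcal F)$ has the following properties.*

1. *It is upward closed and contains $\mathsf P(\mathcal F)$.*
2. *It satisfies every covering inequality of pitch at most $p$ that is valid for $\mathsf P(\mathcal F)$. In particular, its integral points are hitting sets of $\mathcal F$.*
3. *A vertex of $R$ minimizing $x(V)$ can be found in time $(n|\mathcal F|)^{O(p)}$, and this also bounds the encoding length of every vertex. A rational point of $R$ can be written as a convex combination of at most $n+1$ vertices in time polynomial in this bound and the encoding length of the point.*

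*Proof.* Item (1) follows by induction. Fixing a coordinate to 1, taking the convex hull of a union, and intersecting all preserve upward closure. Moreover, a hitting set has a coordinate equal to 1 in every edge.

We prove (2) by induction, starting at $p=0$. Inequalities with $b\le0$ hold on the whole cube, and these include all inequalities of pitch zero. Let $a\cdot x\ge b$ be valid and of pitch at most $p$, with $b>0$. Its support contains an edge $E\in\mathcal F$. For each $v\in E$, consider

$$\sum_{u\ne v}a_ux_u\ge b-a_v.$$

This inequality has pitch at most $p-1$. It is valid because adding $v$ to a hitting set gives a hitting set. By induction it holds on $R_{p-1}(\mathcal F)$. Hence $a\cdot x\ge b$ holds on $\{x\in R_{p-1}(\mathcal F):x_v=1\}$ for every $v\in E$, and therefore on $R$. The last assertion of (2) follows because $x(E)\ge1$ has pitch at most one.

For (3), apply Balas' formulation for the convex hull of a union of polytopes [Bal98] at each level. This multiplies the size of the description by $O(n|\mathcal F|)$. Thus $R$ is the projection of an explicit linear system of size $(n|\mathcal F|)^{O(p)}$ with coefficients in $\{0,\pm1\}$. This bounds the encoding length of its vertices, and linear programming optimizes over it. Given such an optimization procedure, optimal vertices and convex decompositions can be computed in polynomial time [GLS88, Section 6.5]. ∎

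### 4.2 From a fractional vertex to a new edge

Even when $\mathcal H$ has pitch $p$, the polytope $R_p(\mathcal F)$ may have fractional vertices. We move to one at which raising any fractional coordinate to 1 gives a convex combination of integral points. This step is in the spirit of the passage to minimally non-ideal minors in the work of Lehman and Seymour [Sey90], but it needs no structure theorem.

**Lemma 3.** *Let $\varnothing\ne\mathcal F\subseteq\mathcal H$ and $p\ge1$. Given a non-integral vertex of $R_p(\mathcal F)$, one can compute in time $(n|\mathcal F|)^{O(p)}$ a list of hitting sets of $\mathcal F$ with the following property. If $\mathcal H$ has pitch at most $p$, then some listed set is not a hitting set of $\mathcal H$.*

*Proof.* We first construct the list. Write $R=R_p(\mathcal F)$ and let $x$ be the given vertex. Put

$$I=\{v:x_v=1\},\qquad J=\{v:x_v=0\},\qquad S=V\setminus(I\cup J).$$

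For $v\in S$, let $x^v$ be obtained from $x$ by raising coordinate $v$ to 1. By Lemma 2(1), $x^v\in R$. Write each $x^v$ as a convex combination of vertices of $R$ with positive coefficients.

Since $R\subseteq[0,1]^V$, each vertex used for $x^v$ agrees with $x^v$ on $I\cup J\cup\{v\}$. It therefore has fewer fractional coordinates than $x$. If one of these vertices is non-integral, replace $x$ by it and start again. After at most $n$ restarts, we have a non-integral vertex $x$ for which all the computed decompositions use only integral vertices. From now on, $I$, $J$ and $S$ refer to this final $x$. The list consists of:

- (i) the vertices used in the decompositions of the points $x^v$, for $v\in S$;
- (ii) the hitting sets of $\mathcal F$ of the form $I\cup Z$, with $Z\subseteq S$ and $|Z|<p$.

By Lemma 2(2), all listed sets hit $\mathcal F$. We computed $O(n^2)$ decompositions, each of a vertex with one coordinate raised to 1, and we examined $n^{O(p)}$ sets $Z$. The time bound follows from Lemma 2(3).

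Now suppose that $\mathcal H$ has pitch at most $p$ and, for a contradiction, that every listed set hits $\mathcal H$. We have $\mathsf P(\mathcal H)\subseteq\mathsf P(\mathcal F)\subseteq R$. A non-integral vertex of $R$ is not a convex combination of integral points of $R$, so $x\notin\mathsf P(\mathcal H)$. Hence there is a covering inequality $a\cdot z\ge b$ of pitch at most $p$ that is valid for $\mathsf P(\mathcal H)$ and satisfies $a\cdot x<b$.

By (i), every $x^v$ belongs to $\mathsf P(\mathcal H)$. Thus $a\cdot x^v\ge b>a\cdot x$, which gives $a_v>0$ for every $v\in S$. The pitch assumption now yields

$$a(Z)\ge b\quad\text{for all }Z\subseteq S\text{ with }|Z|\ge p.\tag{2}$$

Let $b'=b-a(I)$. This number is positive because $a(I)\le a\cdot x<b$. Consider the covering inequality

$$\sum_{v\in S}a_vz_v+b'\sum_{v\in J}z_v\ \ge\ b'.\tag{3}$$

It has pitch at most $p$. Indeed, a subset of $S\cup J$ with at least $p$ elements either meets $J$ or is covered by (2).

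We claim that (3) is valid for $\mathsf P(\mathcal F)$. Let $T$ hit $\mathcal F$. If $T$ meets $J$, then it satisfies (3). Otherwise let $Z=T\cap S$, so that $I\cup Z$ contains $T$ and hits $\mathcal F$. If $|Z|\ge p$, then $a(Z)\ge b\ge b'$ by (2). If $|Z|<p$, then $I\cup Z$ is listed in (ii) and so hits $\mathcal H$. This gives $a(I)+a(Z)\ge b$, that is, $a(Z)\ge b'$. The claim is proved.

By Lemma 2(2), the point $x\in R$ satisfies (3). But the left side of (3) at $x$ equals $a\cdot x-a(I)<b'$, a contradiction. ∎

**Example 3.** The hypergraph $\mathcal H=\{123,145,246,356\}$ of the triangles of $K_4$ is ideal [Cor01]. Its subfamily $\mathcal F=\{123,145,246\}$ is not. The minimum of $x(V)$ over $R_1(\mathcal F)$ is attained at $x_1=x_2=x_4=1/2$, with the other coordinates zero. Raising $x_1$ to 1 gives the midpoint of the sets $12$ and $14$. Both hit $\mathcal F$, and either one reveals the missing edge $356$.

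### 4.3 The algorithm

*Proof of Theorem 1.* By Proposition 1, it suffices to find a minimum hitting set of each local hypergraph $\mathcal H$. If $\mathcal H$ has at most one vertex, or if $\varnothing$ is a hitting set, this is immediate from Lemma 1. Otherwise, use Lemma 1 to find an edge. Let $\mathcal F$ consist of this edge, set $q=1$, and repeat the following steps.

1. Find a vertex $x$ of $R_q(\mathcal F)$ minimizing $x(V)$.
2. If $x$ is integral and hits $\mathcal H$, return it.
3. Otherwise form a list of hitting sets of $\mathcal F$. Take $x$ alone if it is integral, and the list of Lemma 3 with parameter $q$ if it is not.
4. If some listed set does not hit $\mathcal H$, add to $\mathcal F$ an edge disjoint from that set. Otherwise increase $q$ by one.

A returned set is minimum, because $R_q(\mathcal F)$ contains all hitting sets of $\mathcal H$. An edge added in step 4 is new, because it is disjoint from a hitting set of $\mathcal F$. When $q=p$, step 4 always adds an edge: this follows from step 2 if $x$ is integral, and from Lemma 3 otherwise. Hence $q$ never exceeds $p$, and there are at most $m+p$ rounds. Since $n\le N^2$, Lemmas 1–3 bound the time of each round by $(Nm)^{O(p)}$. ∎

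The Sauer–Shelah lemma gives a consequence that does not mention $m$.

**Corollary 1.** *For fixed $p$ and $d$, optimization takes polynomial time for closure systems whose local hypergraphs have pitch at most $p$ and VC-dimension at most $d$. In a convex geometry, these assumptions are needed only for the quasi-closed hypergraphs.*

## 5 Classes of quasi-closed hypergraphs

We now prove Theorems 2 and 3. The lower bounds need convex geometries with prescribed quasi-closed hypergraphs, so we construct these first.

### 5.1 Prescribing a quasi-closed hypergraph

The following construction is due to Bichoupan [Bic22, Theorem 3]. We determine all its quasi-closed hypergraphs.

**Lemma 4.** *Let $\Gamma=\{A_j\to b_j:1\le j\le q\}$, where $q\ge1$, $\varnothing\ne A_j\subseteq V$ and $b_j\in V\setminus A_j$. Take a set $Y=\{y_1,\dots,y_q\}$ of new elements, and put*

$$X=V\cup Y,\qquad L_j=A_j\cup(Y\setminus\{y_j\}),\qquad \Sigma=\{L_j\to b_j:1\le j\le q\}\cup\{Y\to V\}.$$

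*Then $\Sigma$ defines a convex geometry in which $X$ is essential. The edges of $\mathcal Q(X)$ are the minimal nonempty sets $E\subseteq V$ such that $V\setminus E$ satisfies $\Gamma$. Every other quasi-closed hypergraph has a single edge, which is a singleton.*

*Proof.* The only closed set containing $Y$ is $X$. A set missing at least two elements of $Y$ is closed. A set $Z$ with $Y\setminus Z=\{y_j\}$ is closed exactly when it satisfies $A_j\to b_j$.

The empty set is closed, since no premise is empty. Let $Z\ne X$ be closed. If $V\subseteq Z$, add any missing element. If $Y\setminus Z=\{y_j\}$ and $b_j\notin Z$, add $b_j$. In all other cases, add any element of $V\setminus Z$. The result is always closed, so we have a convex geometry.

By Theorem 4(1), each essential set is the closure of a premise. It is therefore $X$ or one of the sets $C_j=L_j\cup\{b_j\}$. The only non-closed subset of $C_j$ is $L_j$, so $\mathcal Q(C_j)=\{\{b_j\}\}$.

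Each $X\setminus\{y_j\}$ is closed, so the spanning sets of $X$ are the supersets of $Y$. Let $Q=Y\cup S$ with $S\subset V$. The maximal subsets of $Q$ that do not span $X$ are the sets $Q\setminus\{y_j\}$, and the closure of $Q\setminus\{y_j\}$ avoids $y_j$. Hence $Q$ is quasi-closed exactly when all these sets are closed, that is, when $S$ satisfies $\Gamma$. This holds for $S=\varnothing$, so $X$ is essential. Taking complements gives the description of $\mathcal Q(X)$. ∎

**Lemma 5.** *Given the edges of a nonempty hypergraph $\mathcal H$, one can build in polynomial time a base of a convex geometry with $\mathcal Q(X)=\mathcal H^+$, in which every other quasi-closed hypergraph consists of one singleton. Any optimum base of it yields a minimum hitting set of $\mathcal H$ in polynomial time.*

*Proof.* Let $W$ be the vertex set of $\mathcal H$, and let $Z=\{z_E:E\in\mathcal H\}$ be the set of new vertices of $\mathcal H^+$. On $V=W\cup Z$, let $\Gamma$ consist of $v\to z_E$ for $v\in E\in\mathcal H$, and $Z\to v$ for $v\in W$.

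A proper subset of $V$ that satisfies $\Gamma$ misses some $z_E$, and then misses all of $E$. Conversely, the complement of each $E\cup\{z_E\}$ satisfies $\Gamma$. The sets $E\cup\{z_E\}$ are pairwise incomparable, so Lemma 4 gives $\mathcal Q(X)=\mathcal H^+$.

By Proposition 1, the conclusion with premise $Y$ in an optimum base is a minimum hitting set of $\mathcal H^+$. Replacing each $z_E$ in it by a vertex of $E$ gives a hitting set of $\mathcal H$ that is no larger. This set is minimum, because every hitting set of $\mathcal H$ also hits $\mathcal H^+$. ∎

### 5.2 Hereditary classes

In a hereditary class, the known edges always form a member of the class. The usual implicit hitting set method, as in [CKMV11], is then sufficient.

*Proof of Theorem 2.* Suppose first that problem (1) is polynomial. If $\mathbb H$ contains every hypergraph, then P = NP, and (2) is polynomial by Proposition 1 and Lemma 1.

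Otherwise, $\mathbb H$ omits a hypergraph on some number $d$ of vertices. No member of $\mathbb H$ shatters $d$ vertices, since taking a trace and deleting edges would then produce the omitted hypergraph. So members with $n$ vertices have at most $(n+1)^d$ edges.

For a local hypergraph $\mathcal H\in\mathbb H$, start with $\mathcal F=\varnothing$. Compute a minimum hitting set $T$ of $\mathcal F$, which is possible because $\mathcal F\in\mathbb H$. If $T$ hits $\mathcal H$, it is minimum for $\mathcal H$. Otherwise, use Lemma 1 to add an edge disjoint from $T$, and repeat. There are at most $|\mathcal H|+1$ rounds, so (2) is polynomial by Proposition 1.

Problem (3) is a special case of (2), because the premise hypergraphs of a convex geometry have disjoint edges. Finally, Lemma 5 reduces (1) to (3), because $\mathbb H$ is closed under $\mathcal H\mapsto\mathcal H^+$. ∎

**Corollary 2.** *Optimization takes polynomial time for closure systems whose local hypergraphs all have degree at most two, and for those whose local hypergraphs are all balanced. It is NP-hard for convex geometries whose quasi-closed hypergraphs have degree at most three.*

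*Proof.* The three classes contain the hypergraphs with disjoint edges. They are preserved by taking submatrices of the incidence matrix and by adding vertices that lie in one edge. So Theorem 2 applies to them.

For a hypergraph of degree at most two, form a multigraph whose nodes are the edges of the hypergraph. Each vertex lying in two edges becomes a link between them, and each vertex lying in one edge becomes a loop. Hitting sets correspond to edge covers, and a minimum edge cover is obtained from a maximum matching.

Balanced hypergraphs are ideal, so linear programming finds a minimum hitting set. For degree three, apply Lemma 5 to vertex cover in graphs of maximum degree three, which is NP-hard [GJS76]. ∎

### 5.3 Recognition and lower bounds

The first reduction below uses the switching implications of [Bic22, Lemma 2]. Item (2) of Theorem 3 is the counterpart, for quasi-closed hypergraphs, of the known hardness of listing the maximal models of a Horn formula [KSS00].

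*Proof of Theorem 3.* We begin with (1). A set $E\subseteq C$ is an edge of $\mathcal Q(C)$ exactly when $C\setminus E$ is a maximal non-hitting set. This can be checked by Lemma 1. An essential set together with two distinct intersecting edges thus certifies a negative answer, so the problem is in coNP.

For hardness, take a CNF formula with $k$ variables, at least one clause, and no empty clause. Let $V$ consist of its $2k$ literals and a new element $s$. Viewing clauses as sets of literals, let

$$\Gamma=\{D\to s : D\text{ is a clause}\}\ \cup\ \{\{s,\ell\}\to\bar\ell : \ell\text{ is a literal}\},$$

and apply Lemma 4. Let $E\subseteq V$. If $s\notin E$, then $V\setminus E$ satisfies $\Gamma$ exactly when $E$ is a union of pairs $\{\ell,\bar\ell\}$. If $s\in E$, then it does so exactly when $E$ meets every clause. In particular, the $k$ pairs are edges of $\mathcal Q(X)$.

If the formula is unsatisfiable, every set meeting all clauses contains a pair. The pairs are then the only edges of $\mathcal Q(X)$, and all quasi-closed hypergraphs have disjoint edges.

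If the formula is satisfiable, the set formed by $s$ and the true literals of a satisfying assignment contains an edge. This edge contains no pair, so it contains $s$ and meets every clause. It therefore intersects one of the pairs. This proves (1).

For (2), run a supposed listing algorithm on this instance for the time allowed when there are $k$ edges. The formula is unsatisfiable exactly when the algorithm stops within this time and has listed only the $k$ pairs. This would decide satisfiability in polynomial time.

For (3), let $\mathcal H$ be the hypergraph on the literals whose edges are the clauses and the $k$ pairs. It has a hitting set of size $k$ exactly when the formula is satisfiable. In that case $\mathcal H^+$ has the König property. Hence all quasi-closed hypergraphs produced by Lemma 5 have this property, and each has at most $|X|\le N$ edges. Run a supposed optimization algorithm on this base within its polynomial time bound. On a satisfiable formula, its output yields a satisfying assignment. Checking whether it does so would decide satisfiability.

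For (4), apply Lemma 5 to a graph with $k$ vertices and maximum degree three. The ground set has $O(k)$ elements, so all local hypergraphs have pitch $O(k)$. Also $Nm=k^{O(1)}$. An exponent $o(p/\log p)$ would therefore solve vertex cover on these graphs in time $2^{o(k)}$. This contradicts the Exponential Time Hypothesis [JS99, IPZ01]. ∎

## 6 Discussion

Neither convexity nor disjointness is needed for efficient optimization. It is enough that the local hypergraphs have bounded pitch and polynomially many edges. For the hereditary classes of Theorem 2, optimization is polynomial exactly when the explicit hitting set problem is. Although disjointness is hard to recognize, the algorithm of Theorem 1 never has to test it. It returns an optimum base on every input, and only its running time depends on $p$ and $m$.

Two questions are not settled here. First, we have not shown that bounded pitch alone gives a running time polynomial in $N$, even for $p=1$. Our algorithm uses the base only through Lemma 1, and a closer use of its implications might help. Second, Theorem 3(4) does not exclude a running time of the form $f(p)\,(Nm)^{O(1)}$.

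## References

- [AB11] M. Arias and J. L. Balcázar. Construction and learnability of canonical Horn formulas. *Machine Learning* 85, 2011.
- [Ada17] K. Adaricheva. Optimum basis of finite convex geometry. *Discrete Appl. Math.* 230, 2017.
- [ADS86] G. Ausiello, A. D'Atri and D. Saccà. Minimal representation of directed hypergraphs. *SIAM J. Comput.* 15, 1986.
- [Bal98] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.* 89, 1998.
- [BCKK09] E. Boros, O. Čepek, A. Kogan and P. Kučera. A subclass of Horn CNFs optimally compressible in polynomial time. *Ann. Math. Artif. Intell.* 57, 2009.
- [BCKK10] E. Boros, O. Čepek, A. Kogan and P. Kučera. Exclusive and essential sets of implicates of Boolean functions. *Discrete Appl. Math.* 158, 2010.
- [BCM26] E. Boros, O. Čepek and K. Makino. A polynomial time approximation for the minimization of implication systems and Horn CNFs. arXiv:2611.20239, 2026.
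- [Bic22] T. Bichoupan. Complexity results for implication bases of convex geometries. arXiv:2211.08524, 2022.
- [BZ04] D. Bienstock and M. Zuckerberg. Subset algebra lift operators for 0-1 integer programming. *SIAM J. Optim.* 15, 2004.
- [CKMV11] K. Chandrasekaran, R. Karp, E. Moreno-Centeno and S. Vempala. Algorithms for implicit hitting set problems. *SODA*, 2011.
- [Cor01] G. Cornuéjols. *Combinatorial Optimization: Packing and Covering*. SIAM, 2001.
- [EFMS26] T. Ezra, M. Feldman, M. Molina and M. Schlesinger. Sources of complexity in multi-agent combinatorial contracts. arXiv:2611.41397, 2026.
- [EJ85] P. H. Edelman and R. E. Jamison. The theory of convex geometries. *Geom. Dedicata* 19, 1985.
- [FHW21] S. Fiorini, T. Huynh and S. Weltge. Strengthening convex relaxations of 0/1-sets using Boolean formulas. *Math. Program.* 190, 2021. Numbering as in arXiv:1711.01358.
- [GD86] J.-L. Guigues and V. Duquenne. Familles minimales d'implications informatives résultant d'un tableau de données binaires. *Math. Sci. Hum.* 95, 1986.
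- [GJS76] M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 1976.
- [GLS88] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- [HK95] P. L. Hammer and A. Kogan. Quasi-acyclic propositional Horn knowledge bases: optimal compression. *IEEE Trans. Knowl. Data Eng.* 7, 1995.
- [IPZ01] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
- [JS99] D. S. Johnson and M. Szegedy. What are the least tractable instances of max independent set? *SODA*, 1999.
- [KN13] K. Kashiwabara and M. Nakamura. The prime stems of rooted circuits of closure spaces. *Electron. J. Combin.* 20, 2013.
- [KSS00] D. J. Kavvadias, M. Sideri and E. C. Stavropoulos. Generating all maximal models of a Boolean expression. *Inform. Process. Lett.* 74, 2000.
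- [Mai80] D. Maier. Minimum covers in the relational database model. *J. ACM* 27, 1980.
- [MNV26] A. Meunier, L. Nourine and S. Vilmin. Characterizing the optimum bases of a convex geometry using quasi-closed hypergraphs. arXiv:2603.14615, 2026.
- [Sau72] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13, 1972.
- [Sey90] P. D. Seymour. On Lehman's width-length characterization. In *Polyhedral Combinatorics*, DIMACS Series 1, 1990.
- [Wil94] M. Wild. A theory of finite closure spaces based on implications. *Adv. Math.* 108, 1994.
- [Wil00] M. Wild. Optimal implicational bases for finite modular lattices. *Quaest. Math.* 23, 2000.
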